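# Multipoint Quantization at High Resolution: Every Mixed Precision from One Linear Decoder

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether low-bit integers of a single width can replace mixed precision. In multipoint quantization (Liu et al. 2021), a weight vector is a linear combination of several $b$-bit vectors, called points. We let the coefficients be fixed matrices shared by all channels. Suppose the weights lie in $[0,1]^d$, the storage rate of $R$ bits per weight satisfies $R-b\ge C\log(R/\varepsilon)$ for a large absolute constant $C$, and $d$ is large. We prove that one such decoder realizes *every* per-weight bit allocation of average at most $R-2\varepsilon$, without being told the allocation. More generally, a random decoder meets any given Borel set of volume $2^{-(R-\varepsilon)d}$ in the cube, except with probability $2^{-Rd/\varepsilon}$. With two or more points, the loss $\varepsilon$ can be exponentially small in $R$. With one point, in any fixed basis and for large $d$, the digit width must be within three bits of the *largest* precision that may be requested. The universal decoder is an existence result. For allocations in whole digits with known level counts, we also give an efficient encoder with a small explicit loss.

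## 1 Introduction

The weights of a neural network differ greatly in how much error they tolerate. *Mixed precision* exploits this by giving weight $j$ its own bit-width $b_j$. Ideally the cost per weight is the average of the $b_j$. In practice the hardware multiplies integers of one width, and an irregular allocation must also be stored and decoded.

Liu et al. (2021) proposed *multipoint quantization* to avoid this difficulty. They write a channel as $\sum_i a_iq_i$, with low-bit vectors $q_i$ and scalars $a_i$, and give sensitive channels more terms. Because the representation is linear, inference needs only ordinary dot products. They prove that the error of a greedy fit decays exponentially in the number of points, down to a floor set by their grid search. Their work leaves open whether linear combinations of single-precision digits can match mixed precision itself, for arbitrary allocations and at the same number of bits.

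We answer this question at high resolution and in high dimension. We replace each scalar $a_i$ by a matrix $A_i$, fixed before the weights or their sensitivities are known. The decoder remains linear, so it can be applied once to the input of a layer. For weights in a bounded range, we prove the following.

- **Two points pay for the average precision.** For large $b$ and sufficiently large $d$, one decoder with two $b$-bit digits per weight realizes every allocation of average at most $2b-2^{-\Omega(b)}$ (Theorem 2). It can give all weights nearly $2b$ bits, or give an arbitrary 1% of them $100b$ bits and the rest $b$ bits. Only the digits change. With enough points, digits of any width work, including one bit.
- **One point pays for the maximum precision.** In high dimension, no fixed one-point decoder can give $b+3$ bits to every small subset of weights, even if all other weights need only two bits (Theorem 3).
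- **Only volume matters.** The first result follows from a theorem about arbitrary sets of acceptable weights (Theorem 1). That theorem also gives nearly optimal output error under a condition-number bound (Corollary 1).

The constants in Theorems 1 and 2 are far too large for practice, and we do not have an efficient encoder for them. Theorem 4 gives a less general construction that is efficient and already works with 4-bit digits.

## 2 Related Works

Sums of low-bit vectors are used by Guo et al. (2017), Liu et al. (2021) and Chen et al. (2026). Shared linear transforms appear in rotation methods (Chee et al. 2023) and, with redundancy, in frame methods (Lyubarskii and Vershynin 2010; Adepu et al. 2024). Our contribution is to determine what this kind of format can achieve.

The closest conceptual work is by Martinian, Wornell and Zamir (2008). They show that at high resolution the importance of each sample need be known only to the encoder, and they suggest lattices and transforms as fixed codebooks. For Gaussian weights, Harbuzova, Ordentlich and Polyanskiy (2026) obtain one codebook within 0.11 bit of optimal for all input covariances. It consists of exponentially many independent random vectors. WaterSIC (Lifar et al. 2026) is efficient and within 0.255 bit at high rate, but uses covariance-dependent step sizes and entropy coding. Random lattices cover space almost optimally with any fixed convex body (Ordentlich, Regev and Weiss 2022), but the lattice points in the weight range must still be indexed. None of these near-optimal codebooks is an affine image of a cube of equal-width digits, which is the property that lets inference run directly on the stored digits.

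Our proofs borrow several ideas. Completing a partial covering with a few extra generators goes back to Rogers (1959). Restricting a high moment to independent tuples follows Zyablov and Pinsker (1981). The separate treatment of light and heavy frequencies is used for small-bias generators by Mossel, Shpilka and Trevisan (2006). Our multilevel parity checks resemble those of Barnes and Sloane (1983), and our random rows imitate the LePage series for stable laws. Algorithm 1 adapts the retrieval structures of Dietzfelbinger and Pagh (2008), with ordinary addition in place of XOR. XOR decoders were applied to network weights by Kwon et al. (2020).

## 3 Method

We first define the format, then describe two decoders, their use in a network, and their overhead.

### 3.1 Preliminaries: Decoders and Bit Allocations

Logarithms are in base 2, $|K|$ is the volume of a set $K\subset\mathbb R^d$, and $\|A\|$ is the largest $\ell_1$-norm of a row of $A$. Let $\mathcal Q=\{0,\dots,L-1\}$ with $L\ge2$, and put $b=\log L$. Every uniform grid with $L$ levels is an affine image of $\mathcal Q$.

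A *decoder* with $N$ digits is a map $q\mapsto Aq+c$ with $A\in\mathbb R^{d\times N}$. Its *codebook* is $\mathcal C=A\mathcal Q^N+c$, and its *rate* is $Nb/d$ bits per weight. When $N=nd$, it has $n$ points:
$$\tilde w=c+\sum_{i=1}^nA_iq_i,\qquad q_i\in\mathcal Q^d .$$

**Definition 1.** An *allocation* is a vector $(b_1,\dots,b_d)$ of nonnegative reals. A decoder *realizes* it if $\mathcal C$ meets every closed axis-parallel box in $[0,1]^d$ with side lengths $2^{-b_1},\dots,2^{-b_d}$.

This is the guarantee of physical mixed precision: every unclipped weight $w_j$ is reproduced within half a step, $2^{-b_j-1}$.

Scalar coefficients, $A_i=a_iI$, do not suffice. At rate $R$ they give each coordinate at most $2^R$ values, so such a decoder cannot give any weight $R+2$ bits.

### 3.2 Multipoint Quantization with a Shared Decoder

**A universal decoder.** Up to scaling and an offset, our decoder is
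$$(z,q,s)\longmapsto Mz+Fq+MYs .$$
The first point $z$ is multiplied by a small random perturbation $M$ of the identity, so the codebook barely extends beyond the weight range. The perturbation and the random matrix $F$ let every digit affect the fine position of many weights. Digits that are not needed for an insensitive weight can therefore refine a sensitive one. A short vector $s$ of further digits fills the remaining holes. Appendix A specifies the matrices.

**A decoder with an efficient encoder.** Let $L$ be a power of two. Suppose weight $j$ asks for $k_j\ge1$ whole digits, and let $S_k=\{j:k_j\ge k\}$. For $2\le k\le k_{\max}$, take $H_k\in\{0,1\}^{d\times h_k}$ with at most $D$ ones per row, where $1\le D\le L$. Define
$$\tilde w=\frac{1}{L-D+1}\Big(q_1+\sum_{k=2}^{k_{\max}}L^{1-k}H_kq_k-(D-1)\mathbf 1\Big).\tag{1}$$
Algorithm 1 chooses the *least* significant point first, which reverses the greedy order. Carries only move upward, and $q_1$ absorbs them at the end.

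> **Algorithm 1: Encoding for decoder (1)**
>
> 1. **Input:** the lower corner $\ell$ of the target box.
> 2. Set $r=y=(L-D+1)\ell+(D-1)\mathbf 1$.
> 3. **For** $k=k_{\max},\dots,2$: find $q_k\in\mathcal Q^{h_k}$ with $(H_kq_k)_j\equiv\lceil L^{k-1}r_j\rceil\pmod L$ for all $j\in S_k$, then set $r\leftarrow r-L^{1-k}H_kq_k$.
> 4. Set $q_1=\lceil r\rceil$ and return all $q_k$.

### 3.3 Shared Decoders on Deep Networks

Let the rows of $Q$ hold the digits of the channels of a layer. Then
$$\tilde Wx=Q(A^\top x)+(c^\top x)\mathbf 1 .$$
This is one dense product with a $b$-bit matrix, after one transform shared by all channels. Each channel may have its own allocation.

Alternatively, we can encode the columns of $W$, which gives $\tilde Wx=A(Qx)+c(\mathbf 1^\top x)$. The bit budget then applies to each column, and the activations enter the low-bit product unchanged. We analyze weight quantization only.

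### 3.4 Analysis of Overhead

Table 1 compares formats that serve all allocations of average at most $\bar b\ge3$ and maximum at most $B\ge\bar b$. For fixed $R,\varepsilon,B$, the shared transform of Theorem 2 costs $O(d)$ operations per input. Its cost per channel vanishes as the number of channels grows.

| Format | Bits per weight | Digit widths | Allocation stored |
|---|---|---|---|
| Physical mixed precision | $\bar b$ | many | yes |
| One point, any fixed basis | more than $B-3$ | one | no |
| Multiple points (Theorem 2) | $\bar b+2\varepsilon$ | one | no |

*Table 1: Costs for large $d$. The last row requires $R=\bar b+2\varepsilon$ to satisfy (2) below.*

## 4 Theoretical Analysis

Let $C$ be a sufficiently large absolute constant. In Theorems 1 and 2 and Corollary 1, we assume that $R\ge b$ and
$$0<\varepsilon\le\tfrac14,\qquad R-b\ge C\log(R/\varepsilon),\qquad d\ge d_0(R,\varepsilon).\tag{2}$$
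The required rate does not grow with $d$. If $R\ge2b$ and $R$ is large, we may take $\varepsilon=R\,2^{-R/(2C)}$.

**Theorem 1 (Volume Suffices).** *Under (2), there is a random decoder of rate at most $R$ such that, for every Borel set $K\subset[0,1]^d$ with $|K|\ge2^{-(R-\varepsilon)d}$,*
$$\Pr(\mathcal C\cap K=\emptyset)\le2^{-Rd/\varepsilon}.$$
*Moreover, for each $\eta>0$, its matrix is always within $\eta$ in $\|\cdot\|$ of a matrix with $O_{R,\varepsilon,\eta}(1)$ nonzero entries per row.*

The proof is in Appendix A. The set $K$ can be a sublevel set of any measurable loss of the channel. The volume threshold is optimal up to $\varepsilon$, even for nonlinear decoders. Indeed, if the cube is cut into $2^{\lceil Rd\rceil+1}$ equal parts, any random codebook of rate $R$ misses some fixed part with probability at least $1/2$.

The failure probability is small enough to handle all boxes at once.

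**Theorem 2 (Every Mixed Precision).** *Under (2), a single decoder of rate at most $R$ realizes every allocation with $\frac1d\sum_jb_j\le R-2\varepsilon$. For each $B$, there is also one with $O_{R,\varepsilon,B}(1)$ nonzero entries per row that realizes all such allocations with $\max_jb_j\le B$.*

Liu et al. measure a channel by its output error $(w-\tilde w)^\top\Sigma(w-\tilde w)$, where $\Sigma=\mathbb E\,xx^\top$.

**Corollary 1 (Output Error).** *Assume (2), and fix $\Sigma\succ0$ with condition number at most $2^R$. With probability at least $1-2^{-d}$, the decoder of Theorem 1 approximates every $w\in[\varepsilon,1-\varepsilon]^d$ with output error at most*
$$\frac{d}{2\pi e}(\det\Sigma)^{1/d}\,2^{-2R+6\varepsilon}.$$

Both proofs are in Appendix B. By comparing volumes, no codebook of rate $R$ can replace $2^{6\varepsilon}$ by a factor smaller than $(1-2\varepsilon)^2$.

The next theorem shows that Theorem 2 needs more than one point.

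**Theorem 3 (One Point Is Not Enough).** *Let $L\ge2$, $0<\gamma\le1$ and $d\ge d_1(L,\gamma)$. Every decoder with $N\le d$ digits fails to realize some allocation that gives $b+3$ bits to at most $\gamma d$ weights and two bits to the others.*

The proof is in Appendix C. Taking $\gamma=1/B$ gives the second row of Table 1.

**Theorem 4 (Efficient Encoding).** *In the setting of (1), suppose that for each $k\ge2$ the rows of $H_k$ indexed by $S_k$ are linearly independent modulo 2. Then decoder (1) realizes the allocation*
$$b_j=k_jb-\log\frac{L}{L-D+1},$$
*and Algorithm 1 finds the digits with one Gaussian elimination per level.*

The proof is in Appendix D. Random rows of length $h$ with three ones are independent modulo 2 with probability $1-o(1)$ if there are at most $0.9179h$ of them. This is the 3-XORSAT threshold (Dubois and Mandler 2002).

Thus, for a fixed number of levels and large sets $S_k$, the choice $D=3$ and $h_k=\lceil1.09\,\#S_k\rceil$ works for any given allocation with high probability. This decoder depends on the sizes of the $S_k$ but not on their positions. It uses 9% more refinement digits than ideal mixed precision. The precision loss is about 0.19 bit for $b=4$ and 0.011 bit for $b=8$.

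## 5 Conclusions

At high resolution and in high dimension, one linear decoder with multiple points provides every mixed precision at essentially its average cost. One point cannot do so in any fixed basis. It remains open to find an efficient encoder for a universal decoder, and to determine the smallest possible loss at rates of two to four bits.

## A. Proof of Theorem 1

Lemma 2 shows that a not too small set of offsets moves the main part of the codebook onto $K$. Lemma 4 shows that a few more digits can produce one of these offsets.

**Parameters.** A digit with $L^k$ levels is an integer combination of $k$ digits with $L$ levels. We may therefore replace $L$ by $L^k$, where $k=\max(1,\lfloor R/(2b)\rfloor)$. Afterwards $b\ge R/4$, and $R-b$ is at least half its former value.

Let $\lambda=\lceil\lambda_0R/\varepsilon\rceil$, where $\lambda_0$ is a large absolute constant. For $C$ large enough, (2) gives $L\ge\lambda^{160}$ and $2^{R-b}\ge\lambda^{160}$. Throughout, $d$ is sufficiently large in terms of $\lambda$. Set
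$$\delta=\lambda^{-4},\qquad m=\lfloor Rd/b\rfloor-d-\lceil d/\lambda\rceil,\qquad m'=d+m.$$
Then
$$m'\le4d,\qquad m/m'\ge1/\lambda,\qquad L^m\ge(\lambda^{160}/2)^d,\qquad L^{m'}\ge2^{(R-\varepsilon/2)d}.\tag{3}$$
Write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and $\chi(x)=e^{2\pi\sqrt{-1}\,x}$. Fourier transforms use the character $\chi$.

### A.1 Mixing matrices

A *mixing matrix* with $h$ columns has independent rows distributed as
$$a=\frac12\sum_{l\ge1}l^{-2}U_l\,e_{I_l}.$$
Here the $U_l$ are uniform on $[-1,1]$, the $I_l$ are uniform on $\{1,\dots,h\}$, and all are independent. Always $\|a\|_1\le1$.

**Lemma 1.** *For $x\in\mathbb R^h$,*
$$|\mathbb E\chi(\langle a,x\rangle)|\le\exp\Big(-\frac1{2h}\sum_i\big\lfloor\sqrt{|x_i|}\big\rfloor\Big).$$

*Proof.* The expectation equals $\prod_l\frac1h\sum_i\frac{\sin(\pi x_i/l^2)}{\pi x_i/l^2}$. The $l$-th factor has modulus at most $1-\frac1{2h}\#\{i:|x_i|\ge l^2\}$. Apply $1-y\le e^{-y}$ and sum over $l$. ∎

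### A.2 Many offsets succeed

Let $G=[G_1,G_2]$ be a $d\times m'$ mixing matrix, with $G_1$ square. Put $M=I+\delta G_1$ and $F=\delta G_2$. Then $M$ is invertible and $|\det M|\le(1+\delta)^d\le2^{2\delta d}$.

**Lemma 2.** *Let $K\subset[0,L]^d$ be compact with $|K|=L^{-m}$, and define*
$$S=\{y\in\mathbb T^d:\ M(z+y)+Fq\in K\text{ for some }z\in\mathbb Z^d,\ q\in\mathcal Q^m\}.$$
*Then $|S|\ge2^{-d/\lambda^3}$, except with probability $2^{-2\lambda d}$.*

*Proof.* **Step 1: Collisions.** Let
$$\phi(x)=\frac{|K\cap(K+x)|}{|K|},\qquad \tau(p)=\prod_i\Big(1-\frac{|p_i|}L\Big)_+ .$$
Then $\int\phi=L^{-m}$, and $L^{-m}\tau$ is the law of the difference of two independent uniform elements of $\mathcal Q^m$. Put
$$\Phi=\sum_{\Delta=(z,p)\in\mathbb Z^d\times\mathbb Z^m}\tau(p)\,\phi(z+\delta G\Delta).$$
Each term is at most 1. A nonzero term has $\|p\|_\infty<L$ and $\|z\|_\infty\le L+\delta\|\Delta\|_\infty$. We may therefore restrict to $\|\Delta\|_\infty\le2L$.

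Let $f(y)$ count the pairs $(z,q)$ in the definition of $S$. Unfolding the integrals over $\mathbb T^d$ gives
$$\int f=\frac1{|\det M|},\qquad\int f^2=\frac{\Phi}{|\det M|}.$$
By Cauchy–Schwarz, $|S|\ge2^{-2\delta d}/\Phi$. It suffices to prove $\Pr(\Phi>2^{\delta d})\le2^{-2\lambda d}$.

**Step 2: Separated tuples.** Let $t=\lambda^6$ and $\rho=\lambda^{-6}$. Call $\Delta$ *close* to a subspace if the subspace contains a vector $v$ with $|\Delta_i-v_i|<1/2$ for all but at most $\rho m'$ indices.

Any $t-1$ of our vectors divide the indices into at most $(4L+1)^t$ classes, on each of which every vector in their span is constant. An integer vector close to that span is constant on each class, apart from its exceptional indices. Since $b\le\lambda$, the number of close vectors is at most
$$Z=(4L+1)^{(4L+1)^t}\big(e(4L+1)/\rho\big)^{\rho m'}=2^{O(d/\lambda^5)}.$$

Call $(\Delta^1,\dots,\Delta^t)$ *separated* if no member is close to the span of the others. Let $\Phi_*$ be the contribution of the separated tuples to the expansion of $\Phi^t$. Then
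$$\Phi^t\le\Phi_*+tZ\,\Phi^{t-1}.$$
We have $2tZ\le2^{\delta d}$, so $\Phi>2^{\delta d}$ implies $\Phi_*\ge\Phi^t/2\ge2^{\lambda^2d-1}$. By Markov's inequality, it remains to show that $\mathbb E\Phi_*\le4^d$.

**Step 3: A Fourier bound.** Fix a separated tuple, with $\Delta^k=(z^k,p^k)$. Let $g$ be the law of $(\delta\langle a,\Delta^k\rangle)_{k\le t}$, where $a$ is a row of $G$.

For nonzero $\xi\in\mathbb R^t$, apply separation at an index where $|\xi_k|$ is largest. It shows that more than $\rho m'$ entries of $\sum_k\xi_k\Delta^k$ have modulus at least $\|\xi\|_\infty/2$. Lemma 1 gives
$$|\hat g(\xi)|\le\exp\Big(-\frac\rho2\Big\lfloor\sqrt{\delta\|\xi\|_\infty/2}\Big\rfloor\Big).\tag{4}$$
Hence $g$ has a continuous, compactly supported density, which we also denote by $g$.

Call an index $k$ *old* if some $v\in\operatorname{span}(p^1,\dots,p^{k-1})$ satisfies $|p^k_i-v_i|<\lambda^{20}$ for at least $m/2$ indices $i$. Let $\nu$ be the number of old indices, and let $X=\lambda^{30}$. We claim that
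$$\sup_x\sum_{y\in\mathbb Z^t}g(x-y)\le\sum_{\xi\in\mathbb Z^t}|\hat g(\xi)|\le3(3X)^\nu.\tag{5}$$
The first inequality is Poisson summation. For the second, call $\xi$ *small* if $|\sum_k\xi_kp_i^k|<\lambda^{20}/2$ for at least $3m/4$ indices $i$. We split the sum into three parts.

- Suppose $s=\|\xi\|_\infty>X$. Then (4) is at most $\exp(-\lambda^{-8}\sqrt s/4)\le(3s)^{-t-2}$. There are at most $(3s)^t$ such vectors for each $s$, so these terms total at most 1.
- Suppose $\|\xi\|_\infty\le X$ and $\xi$ is not small. Lemma 1 and (3) give $|\hat g(\xi)|\le e^{-\lambda^7/16}$. There are at most $(3X)^t=e^{O(\lambda^6\log\lambda)}$ such terms, so they also total at most 1.
- Suppose two distinct small vectors agree at all old indices. Their difference $\zeta$ has $|\sum_k\zeta_kp_i^k|<\lambda^{20}$ for at least $m/2$ indices. Dividing by the last nonzero entry of $\zeta$ shows that its index is old, a contradiction. Thus at most $(3X)^\nu$ small vectors have $\|\xi\|_\infty\le X$.

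This proves (5).

**Step 4: Summing over tuples.** The rows of $G$ are independent, so
$$\mathbb E\prod_{k=1}^t\phi(z^k+\delta G\Delta^k)=\int_{\mathbb R^{d\times t}}\prod_{k=1}^t\phi(x^k)\prod_{j=1}^dg(x_j-z_j)\,dx .$$
Here $x^k$ is a column of $x$, while $x_j$ and $z_j=(z_j^1,\dots,z_j^t)$ are rows.

The density $g$ depends only on the empirical distribution of the $m'$ vectors $(\Delta_i^1,\dots,\Delta_i^t)$. There are at most $(m'+1)^{(4L+1)^t}=2^{o(d)}$ possibilities for it.

Fix $p^1,\dots,p^t$ and one density $g$ that arises from a separated tuple with these $p^k$. Keeping $g$ fixed, enlarge the sum over the corresponding $z$ to all of $\mathbb Z^{d\times t}$. By (5), this sum is at most $L^{-mt}3^d(3X)^{\nu d}$. Therefore
$$\mathbb E\Phi_*\le2^{o(d)}\,3^d\;\mathbb E(3X)^{\nu d},\tag{6}$$
where on the right the $p^k$ are independent with law $L^{-m}\tau$.

**Step 5: Old indices are rare.** Condition on $p^1,\dots,p^{k-1}$. They divide the indices into at most $(2L)^t$ classes, as in Step 2. If $k$ is old, we can choose for each class a run of $2\lambda^{20}$ consecutive integers, starting in $(-L,L)$, so that at least $m/2$ entries of $p^k$ lie in the run of their class.

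The entries of $p^k$ are independent, and each value has probability at most $1/L$. By (3), the conditional probability that $k$ is old is at most
$$(2L)^{(2L)^t}\,2^m\,(2\lambda^{20}/L)^{m/2}\le L^{-m/5}\le(3X)^{-d}.$$
Hence $\mathbb E(3X)^{\nu d}\le2^t$, and (6) gives $\mathbb E\Phi_*\le4^d$. ∎

### A.3 A few digits produce a successful offset

For $\xi\in\mathbb Z^d$, let $\omega(\xi)=\sum_j\sqrt{|\xi_j|}$. This function is subadditive. Call $\xi$ *light* if $\omega(\xi)\le d/\lambda^2$, and let $\mathcal L$ be the set of light vectors. For a matrix $Y$ with $d$ rows, let $\mu_Y$ be the law of $Ys$ in $\mathbb T^d$, where $s$ is a uniform binary vector.

**Lemma 3.** *There is a matrix $Y_0$ with $O(d\lambda^{-2}\log\lambda)$ columns and $\|Y_0\|=O(\log\lambda)$ such that $\hat\mu_{Y_0}(\xi)=0$ whenever $0<\omega(\xi)\le2d/\lambda^2$.*

*Proof.* We first recall a standard expander construction. For an integer $1\le s\le d$, put $D=\lceil\log(ed/s)\rceil\ge2$. Form a $d\times64sD$ matrix in which each row is a sum of $D$ uniformly random standard basis vectors, with all draws independent.

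Consider a set of $k\le s$ rows. If no column sums to exactly 1 over these rows, then at least half of their $Dk$ draws repeat an earlier draw. The probability that this happens for some set of $k$ rows is at most
$$\Big(\frac{ed}k\Big)^k2^{Dk}\Big(\frac{k}{64s}\Big)^{Dk/2}\le\Big(\frac{ed}s\,4^{-D}\Big)^k\le4^{-k}.$$
These bounds sum to less than 1. So there is a matrix in which every nonempty set of at most $s$ rows has a column of sum 1.

For each integer $v\ge0$ with $s_v=\lfloor2^{1-v/2}d/\lambda^2\rfloor\ge1$, let $E_v$ be such a matrix for $s=s_v$. Its row sums are $O(v+\log\lambda)$. Let $Y_0$ be the concatenation of the matrices $2^{-v-1}E_v$. Summing over $v$ gives the stated size and norm.

Now let $0<\omega(\xi)\le2d/\lambda^2$. Write $\xi=2^v\xi'$, where $\xi'$ is an integer vector with an odd entry. It has at most $s_v$ odd entries, so some column of $E_v$ has odd inner product with $\xi'$. That column contributes the factor $(1+\chi(1/2))/2=0$ to $\hat\mu_{Y_0}(\xi)$. ∎

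**Lemma 4.** *There is a random matrix $Y$ with at most $d/\lambda$ columns that has the following property. Let $S\subset\mathbb T^d$ be compact with $|S|\ge2^{-d/\lambda^3}$. Except with probability $3\cdot2^{-2\lambda d}$, some binary vector $s$ satisfies $Ys\in S$ modulo $\mathbb Z^d$ and $\|Ys\|_\infty\le\lambda^9$.*

*Proof.* Put $u=\lambda^4$, $u'=4^u$ and $h=\lfloor d/\lambda^2\rfloor$. Let $Y=[Y_0,Y_1,Y_2,Y_3]$, with independent blocks. The blocks $Y_1$ and $Y_2$ are $d\times h$ mixing matrices multiplied by $16u^2$. The block $Y_3$ has $2\lambda u'$ independent columns, uniform in $[0,1]^d$. For large $d$ there are at most $d/\lambda$ columns in all.

**Step 1: A moment bound.** Let $\beta_1,\beta_2,\dots$ be independent, each the difference of two independent fair bits. We claim that, for any $r$ and any $\xi^1,\dots,\xi^r\in\mathbb Z^d$,
$$\Pr\Big(\sum_k\beta_k\xi^k\in\mathcal L\Big)\le2^{-u}\quad\Longrightarrow\quad\mathbb E\prod_k|\hat\mu_{Y_1}(\xi^k)|^2\le2^{-3\lambda d}.\tag{7}$$
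The product equals $\mathbb E_\zeta\,\chi\big(\sum_{i,j}(Y_1)_{ji}\zeta^i_j\big)$, where $\zeta^1,\dots,\zeta^h$ are independent copies of $\sum_k\beta_k\xi^k$.

Apply Lemma 1 to each row of $Y_1$, using $\lfloor4u\sqrt{|x|}\rfloor\ge2u\sqrt{|x|}$ for integers $x$. The expectation in (7) is at most
$$\big(\mathbb E\,e^{-u\,\omega(\zeta^1)/h}\big)^h\le(2^{-u}+e^{-u})^h\le2^{-3\lambda d}.$$

**Step 2: Bounded Fourier mass.** Let $\mu_S$ be the uniform law on $S$, and set
$$\psi=|\hat\mu_S|^2\,|\hat\mu_{Y_0}|^2\,|\hat\mu_{Y_1}|^2,\qquad V=\sum_{\xi\in\mathbb Z^d}\psi(\xi).$$
By Lemma 3, the light characters are orthonormal in $L^2(\mu_{Y_0})$. Bessel's inequality gives $\sum_{\zeta\in\mathcal L}|\hat\mu_{Y_0}(\xi+\zeta)|^2\le1$ for every $\xi$. So every translate of $\mathcal L$ has $\psi$-mass at most 1.

Call a tuple of frequencies *free* if no nontrivial combination of them with coefficients in $\{-1,0,1\}$ is light. A free tuple of length $k$ stays free when we append any frequency outside $3^k$ translates of $\mathcal L$. Hence $V\ge3^u$ implies
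$$\sum_{(\xi^1,\dots,\xi^u)\text{ free}}\ \prod_k\psi(\xi^k)\ge1.$$

A free $u$-tuple satisfies the hypothesis of (7), since its combination is light only when every $\beta_k$ is zero. Also $\sum_\xi|\hat\mu_S(\xi)|^2=1/|S|$. The displayed sum therefore has expectation at most $|S|^{-u}2^{-3\lambda d}\le2^{-2\lambda d}$. Thus $V<3^u$, except with probability $2^{-2\lambda d}$. Fix such a $Y_1$.

**Step 3: Almost all of the torus.** Let $V'=\sum_{\xi\ne0}\psi(\xi)|\hat\mu_{Y_2}(\xi)|^2$. By Lemma 3, only non-light $\xi$ contribute.

For such a $\xi$, the tuple of $u'$ copies of $\xi$ satisfies the hypothesis of (7), because
$$\Pr\Big(\sum_{k\le u'}\beta_k=0\Big)=\binom{2u'}{u'}4^{-u'}\le(u')^{-1/2}=2^{-u}.$$
Apply (7) to $Y_2$. Minkowski's inequality gives $\mathbb E[(V')^{u'}]\le V^{u'}2^{-3\lambda d}$. So $V'\le2^{-d/u'}$, except with probability $2^{-2\lambda d}$. Fix such a $Y_2$.

Let $S'\subset\mathbb T^d$ consist of the points $y-Y_0s_0-Y_1s_1-Y_2s_2$ with $y\in S$ and binary $s_0,s_1,s_2$. Choosing these variables uniformly and independently gives a density $f$ that vanishes off $S'$. By Parseval's identity,
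$$1-|S'|\le\|f-1\|_2^2=V'\le2^{-d/u'}.$$

**Step 4: A last shift.** Some column of $Y_3$ lies in $S'$, except with probability $(2^{-d/u'})^{2\lambda u'}=2^{-2\lambda d}$. We then have $Ys\in S$ for a binary $s$ that uses exactly one column of $Y_3$. This gives $\|Ys\|_\infty\le O(\log\lambda)+32\lambda^8+1\le\lambda^9$. ∎

### A.4 Completing the proof

Choose $Y$ independently of $G$. Define the decoder by
$$x=Mz+Fq+MYs,\qquad\tilde w=\frac{x/L-5\delta\mathbf 1}{1-10\delta},$$
where all entries of $z,q,s$ lie in $\mathcal Q$. It has at most $Rd/b$ digits.

In the coordinates $x$, the set $K$ lies in $[5\delta L,(1-5\delta)L]^d$. By (3), its volume there is at least
$$L^d(1-10\delta)^d\,2^{-(R-\varepsilon)d}>L^{-m}.$$
Pass to a compact subset of volume exactly $L^{-m}$, and apply Lemmas 2 and 4. Except with probability $4\cdot2^{-2\lambda d}\le2^{-Rd/\varepsilon}$, this subset contains a point
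$$x=M(z+Ys)+Fq$$
with $z\in\mathbb Z^d$, $q\in\mathcal Q^m$, $s$ binary and $\|Ys\|_\infty\le\lambda^9\le\delta L$.

We must check that $z\in\mathcal Q^d$. Put $v=z+Ys$. Then $\|v-x\|_\infty\le\delta\|v\|_\infty+\delta L$. This gives $\|v\|_\infty\le2L$, and then $\|z-x\|_\infty\le4\delta L$. Every entry of $z$ is therefore an integer in $[\delta L,(1-\delta)L]$, as required.

Finally, consider sparsity. Cutting the row series after $l_0$ terms changes a mixing matrix by at most $1/l_0$ in norm. Dropping the levels $v>l_0$ changes $Y_0$ by $O(2^{-l_0}(l_0+\log\lambda))$. The number of columns of $Y_3$ does not depend on $d$. So $M$, $F$ and $Y$ have bounded norms and arbitrarily accurate approximations with boundedly many entries per row, uniformly in $d$. These properties pass to the product $MY$ and to $[M,F,MY]$. ∎

## B. Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Let $J=\lceil8/\varepsilon\rceil$. Take a box for an allocation of average at most $R-2\varepsilon$, and put $k_j=\lfloor b_j\rfloor+1$. Round both ends of its $j$-th side inward to the grid $(2^{-k_j}/J)\mathbb Z$, then move each one further grid step inward.

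Each side keeps at least a fraction $1-4/J\ge2^{-\varepsilon}$ of its length. The inner box therefore has volume at least $2^{-(R-\varepsilon)d}$.

Since $\sum_jk_j\le(R+1)d$, there are at most $2^{(R+1)d}$ sequences $(k_j)$. Given $k_j$, an inner side has at most $J2^{k_j}$ possible left ends and $2J$ possible lengths. By (2), the number of inner boxes is at most
$$(2J^24^{R+1})^d\le2^{3Rd}.$$
Theorem 1 misses each with probability at most $2^{-4Rd}$, so some decoder meets them all.

If all $b_j\le B$, each inner box is at distance at least $2^{-B-1}/J$ from the boundary of the original box. Use the sparse approximation with $\eta=2^{-B-1}/(JL)$. It moves every codeword by less than this margin in each coordinate. ∎

**Corollary 1.** Scale $\Sigma$ so that $\det\Sigma=1$. Its eigenvalues then lie in $[2^{-R},2^R]$. Let $\sigma^2=2^{-2R+4\varepsilon}/(2\pi e)$, let $g\sim N(0,\sigma^2\Sigma^{-1})$, and define
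$$K=\{y:\ \|y\|_\infty\le\varepsilon,\ \ |y^\top\Sigma y/\sigma^2-d|\le\varepsilon d\}.$$
Each $g_j$ has variance at most $2^{-R}$. Chebyshev's inequality and (2) give $\Pr(|g_j|>\varepsilon)\le\varepsilon^2/32$. By the inequality of Šidák (1967) for centered Gaussian vectors,
$$\Pr(\|g\|_\infty\le\varepsilon)\ge\prod_j\Pr(|g_j|\le\varepsilon)\ge e^{-\varepsilon^2d/16}.$$
The second condition in $K$ fails with probability at most $2e^{-\varepsilon^2d/8}$, by the standard chi-squared tail bound. Thus $\Pr(g\in K)\ge e^{-\varepsilon^2d/8}$ for large $d$.

On $K$, the density of $g$ is at most $2^{(R-2\varepsilon)d}e^{\varepsilon d/2}$. Hence $|K|\ge2^{-(R-\varepsilon)d}$.

Take a $2^{-2R}$-net of $[\varepsilon,1-\varepsilon]^d$ in $\ell_\infty$ with at most $2^{3Rd}$ points. By Theorem 1, except with probability $2^{-d}$, the codebook meets $w'+K$ for every point $w'$ of the net. Every $w$ in this cube then has a codeword whose output error is at most
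$$\Big(\sigma\sqrt{(1+\varepsilon)d}+\sqrt{2^{-3R}d}\Big)^2\le2^{2\varepsilon}\sigma^2d .\qquad∎$$

## C. Proof of Theorem 3

Add zero columns so that $N=d$, and suppose the decoder realizes all the stated allocations.

**The inverse has bounded rows.** The codebook meets every corner cube of side $1/4$. So for any $a\in\mathbb R^d$ there are codewords $x,x'$ with $\langle a,x-x'\rangle\ge\|a\|_1/2$. In particular, $A$ is invertible. If $a$ is a row of $A^{-1}$, this inner product is a difference of two digits. Hence $\|A^{-1}\|\le2L$.

**A volume constraint.** Let $P$ be the centered box with sides $s_j=2^{-b_j}\le1/4$, for one of the stated allocations. Let $\Lambda=A\mathbb Z^d$, and pick a codeword $x_0\in[3/8,5/8]^d$.

For $y\in2P$, the box $x_0+y+P$ lies in $[0,1]^d$ and so contains a codeword. Thus $2P\subset\Lambda+P$. By convexity, $(r+1)P\subset\Lambda+rP$ for every integer $r\ge1$. It follows that $\Lambda+P=\mathbb R^d$.

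Let $E$ consist of any $k$ rows of $A^{-1}$, and let $v_1,\dots,v_d$ be its columns. Then $\mathbb Z^k+EP=\mathbb R^k$. The volume formula for zonotopes and Hadamard's inequality give
$$1\le|EP|=\sum_{\#T=k}\big|\det(s_jv_j)_{j\in T}\big|\le\frac1{k!}\Big(\sum_js_j\|v_j\|_2\Big)^k .$$
Therefore
$$\sum_js_j\|v_j\|_2\ge k/e.\tag{8}$$

**An allocation that violates it.** Put $\beta=\gamma/(16L)$ and $\theta_l=(\beta/(256L))^l$. Each row of $A^{-1}$ has $\ell_1$-norm at most $2L$. So for each row there is an $l\in\{1,\dots,16L\}$ for which the entries with modulus in $(\theta_l,\theta_{l-1}]$ have total modulus at most $1/8$.

One value of $l$ works for at least $d/(16L)$ rows. Let $E$ consist of $k=\lfloor\beta\theta_{l-1}d\rfloor$ of these rows. For large $d$ we have $k\ge\beta\theta_{l-1}d/2$, and hence $2L\theta_ld\le k/64$.

Give $b+3$ bits to each coordinate $j$ for which $v_j$ has an entry of modulus greater than $\theta_{l-1}$. There are at most $2Lk/\theta_{l-1}\le\gamma d$ such coordinates. Give two bits to the others. We bound the left side of (8) in three parts.

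- The columns with $b+3$ bits contribute at most $2Lk/(8L)=k/4$.
- In the other columns, the entries with modulus in $(\theta_l,\theta_{l-1}]$ contribute at most $\frac14\cdot\frac k8=k/32$.
- The remaining entries have sum of squares at most $2L\theta_lk$. By Cauchy–Schwarz, they contribute at most $\frac14\sqrt{2L\theta_lkd}\le k/32$.

The total is at most $5k/16<k/e$, which contradicts (8). ∎

## D. Proof of Theorem 4

The rows of $H_k$ indexed by $S_k$ have a maximal minor that is odd, and hence invertible modulo $L$. So each system in Algorithm 1 can be solved by elimination with odd pivots.

Let $g_k(x)=L^{1-k}\lceil L^{k-1}x\rceil-x$ be the distance from $x$ up to the grid $L^{1-k}\mathbb Z$. We claim that, just before $q_k$ is chosen,
$$0\le g_k(r_j)<L^{1-k_j}\qquad\text{for all }j\in S_k.$$
This is automatic when $k_j=k$. Suppose it holds at a level $k\ge2$, and let $r'$ be the updated vector. For $j\in S_k$, the congruence gives
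$$r_j'+g_k(r_j)=L^{1-k}\big(\lceil L^{k-1}r_j\rceil-(H_kq_k)_j\big)\in L^{2-k}\mathbb Z .$$
Hence $g_{k-1}(r'_j)=g_k(r_j)$, and the claim follows by downward induction.

At the end, put
$$x=q_1+\sum_{k\ge2}L^{1-k}H_kq_k=\lceil r\rceil+y-r.$$
The claim for $k=1$ gives $x_j\in[y_j,y_j+L^{1-k_j})$. After the rescaling in (1), this says that $\tilde w$ lies in the target box.

That box is contained in $[0,1]^d$, so $x_j\in[D-1,L)$. Each entry of $\sum_{k\ge2}L^{1-k}H_kq_k$ lies in $[0,D)$. Every entry of $q_1$ is therefore an integer in $(-1,L)$, and $q_1\in\mathcal Q^d$. ∎
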